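# OPTIMAL DEVIATION PROBABILITIES FOR DENSITY ESTIMATION UNDER ASSOCIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a β-Hölder density from a stationary associated sample whose dependence is controlled only by a bound on the covariances. For bounds of order $j^{-a}$, $a>3$, or $\exp(-\nu j^\gamma)$, $0<\gamma<1$, we determine up to constant factors the sample size needed to keep the error below $\varepsilon$ with probability $1-\delta$. This is done for all small $\varepsilon$ and all $\delta\le1/8$, at a point and uniformly on an interval. The geometric case is covered when $\log\log(1/\delta)\le1/\varepsilon$. Under the polynomial bound no estimator has an exponential rate over the class. If $\varepsilon$ is small and $\varepsilon\ge n^{-r}$, with $r<\beta/(2\beta+1+1/a)$, the best worst-case deviation probability has exact order $n^{-a}\varepsilon^{-2-4/\beta}$, for the pointwise and the uniform error alike. A median of block estimators attains this order. When $\varepsilon\to0$, the ordinary estimator with a compactly supported Lipschitz kernel, positive at the origin, misses it for every nonrandom bandwidth.

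## 1. Introduction

For independent data, a β-Hölder density can be estimated at a point with error at most $\varepsilon$ and confidence $1-\delta$ from about $\varepsilon^{-2-1/\beta}\log(1/\delta)$ observations, and the kernel estimator achieves this (see Ma, Verchand and Samworth [14]). We study the same question for samples that are associated in the sense of Esary, Proschan and Walkup [9].

Consistency of the kernel estimator for such samples goes back to Roussas [19] and Bagai and Prakasa Rao [1]. Our starting point is the article of Henriques and Oliveira [11]. Without assumptions on joint densities, it bounds the deviation probability of the centered estimator by a multiple of $\exp(-c\varepsilon^2nh_n^2/p_n)$, where $h_n$ is the bandwidth and $p_n$ a block length, and it gives a version on compact intervals. Its hypotheses admit covariances $j^{-a}$ with $a>3$. In that case, however, they keep $nh_n/(p_n\log p_n)$ bounded, so the bound decreases more slowly than every power of $n$.

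Almost sure rates under association were obtained by Masry [15] and Douge [7]. For weakly dependent sequences, Doukhan and Neumann [8] proved Bernstein and Rosenthal inequalities. Ragache and Wintenberger [18] and Bertin and Klutchnikoff [2] bounded the deviations of density estimators under additional conditions on the joint laws. Recently, Lovas and Tukora [13] studied medians of kernel estimators under strong mixing. These upper bounds do not tell which deviation probabilities a covariance bound actually permits.

We answer this question up to constants. Let the covariances be at most $L\rho(j)$, where $\rho$ is polynomial with exponent $a>3$ or stretched exponential. Write $Q=\rho^{-1}$ and $h=\varepsilon^{1/\beta}$. For small $\varepsilon$ and $\delta\le1/8$, the necessary and sufficient sample size for estimation at a point has order

$$\frac{Q(h)}{h\varepsilon^2}\log\frac1\delta+Q(\delta\varepsilon^2h^4).$$

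The second term reflects a rare event on which the entire sample is drawn from a slightly wrong density. It rules out exponential rates over the polynomial class. Uniform estimation on an interval costs only a constant factor in the polynomial case, whereas in the stretched exponential case $\delta$ must be replaced by $\varepsilon\delta$. We also show that the ordinary kernel estimator can fall short of the optimum by a power of $n$. The loss is in the probability in the first case and in its logarithm in the second.

All statements concern the worst case over the class, and the optimal estimator uses $\beta,L,\rho,\varepsilon$ and $\delta$. As in [11], exponents $a\le3$ are not treated.

Several tools are borrowed. Covariances are compared as in Newman [17]. The estimator is a median of means, a classical device (see [6]) applied to kernel estimators in [12, 13]. The repeated removal of gaps in Lemma 4.1 follows Bryc and Dembo [3] and Merlevède, Peligrad and Rio [16], and the truncation in Lemma 3.1 is that of Fuk and Nagaev [10]. To reach the exact order, we replace the two-variable inequality used in [11] (on which see also Demichev [5]) by an estimate of how many observations can crowd into short intervals, summed over all locations.

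## 2. Definitions and assumptions

A sequence is associated if any two coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance, when it exists. Independent variables are associated, and so are nondecreasing functions of associated variables [9].

Fix $\beta,L>0$ and put $\beta_0=\lceil\beta\rceil-1$. Let $\Sigma(\beta,L)$ be the set of functions $f$ on $\mathbb R$ with $\|f\|_\infty\le L$ and $|f^{(\beta_0)}(x)-f^{(\beta_0)}(y)|\le L|x-y|^{\beta-\beta_0}$. Let $\rho$ be one of the following functions:

- **(P)** $\rho(t)=(1+t)^{-a}$, with $a>3$;
- **(E)** $\rho(t)=\exp(-\nu t^\gamma)$, with $\nu>0$ and $0<\gamma\le1$.

Its inverse on $(0,1]$ is denoted by $Q$. The following assumptions are in force throughout.

**(A1)** The sequence $X_1,X_2,\dots$ is strictly stationary, square integrable and associated, and $\operatorname{Cov}(X_1,X_{1+j})\le L\rho(j)$ for $j\ge1$.

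**(A2)** The variable $X_1$ has a density $f\in\Sigma(\beta,L)$.

**(A3)** The kernel $K$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$. Moreover, $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\beta_0$.

Let $\mathcal P$ be the class of laws satisfying (A1) and (A2). Define

$$\Pi_n^{\rm pt}(\varepsilon)=\inf_T\sup_{P\in\mathcal P}P\big(|T-f(0)|>\varepsilon\big),\qquad \Pi_n^{\rm un}(\varepsilon)=\inf_T\sup_{P\in\mathcal P}P\Big(\sup_{[0,1]}|T-f|>\varepsilon\Big),$$

where $T$ runs over all estimators based on $X_1,\dots,X_n$. Let $n^{\rm pt}(\varepsilon,\delta)$ and $n^{\rm un}(\varepsilon,\delta)$ be the least sample sizes for which some estimator makes the corresponding supremum at most $\delta$.

Constants $c,C>0$ may change from line to line. They depend only on $\beta,L,\rho,K$ and on exponents fixed in the statement concerned. The symbol $\asymp$ means equality up to such constants. We always take $\varepsilon\le\varepsilon_0$, a sufficiently small constant, and $0<\delta\le1/8$. We write

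$$h=\varepsilon^{1/\beta},\qquad m_\varepsilon=\frac{Q(h)}{h\varepsilon^2},\qquad \Delta=\log\frac1\delta .$$

Since $Q(Cu)\asymp Q(u)$ for small $u$, multiplying $\varepsilon$ by a constant does not change the order of $m_\varepsilon$ or of $Q(\delta\varepsilon^2h^4)$.

Given a block length $m$, define

$$B_l=\{2(l-1)m+1,\dots,(2l-1)m\},\qquad Y_l(x)=\frac1{mh}\sum_{t\in B_l}K\Big(\frac{x-X_t}h\Big).$$

Our estimator will be a median of the $Y_l(x)$. Put also

$$I_x=[x-h,x+h),\qquad v_x=\sup_{m\ge1}\frac1m\operatorname{Var}\sum_{t=1}^mK\Big(\frac{x-X_t}h\Big).$$

We need a localized form of Newman's inequalities. For a bounded interval $I$, let $\operatorname{pr}_I$ be the nearest point map onto its closure, and set $c_I(j)=\operatorname{Cov}(\operatorname{pr}_IX_1,\operatorname{pr}_IX_{1+j})$. By Hoeffding's formula, $c_I(j)$ is the integral over $I\times I$ of the nonnegative function $\operatorname{Cov}(1_{X_1>u},1_{X_{1+j}>v})$. The integral of this function over the plane is $\operatorname{Cov}(X_1,X_{1+j})$. Hence, for any family of intervals covering almost every point at most three times,

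$$\sum_Ic_I(j)\le3L\rho(j). \tag{2.1}$$

**Lemma 2.1.** *Let $J_1,\dots,J_r$ be disjoint finite sets of indices. Let $Z_i$ be a function of $(\operatorname{pr}_IX_t)_{t\in J_i}$ that is $\lambda$-Lipschitz in each argument. Put*

$$\Gamma_I=\sum_{i<i'}\ \sum_{s\in J_i,\,t\in J_{i'}}c_I(|t-s|).$$

*(a) If $r=2$ and the $Z_i$ are real, then $|\operatorname{Cov}(Z_1,Z_2)|\le\lambda^2\Gamma_I$.*

*(b) If the $Z_i$ are complex and $|Z_i|\le1$, then $|E\prod Z_i-\prod EZ_i|\le4\lambda^2\Gamma_I$.*

*(c) If the $Z_i$ are real and the $Z_i^*$ are independent with the same marginal laws, then for $y>0$,*

$$E\Big(\sum Z_i-2y\Big)_+\le E\Big(\sum Z_i^*-y\Big)_++C\lambda^2\Gamma_I/y .$$

*Proof.* Parts (a) and (b) are standard [4, 17]. With $A_i=\lambda\sum_{t\in J_i}\operatorname{pr}_IX_t$, the variables $A_i\pm Z_i$ are nondecreasing functions of the sample. Adding in pairs the four inequalities $\operatorname{Cov}(A_1\pm Z_1,A_2\pm Z_2)\ge0$ gives (a). For (b), detach the factors one at a time and apply (a) to real and imaginary parts.

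For (c), take a smooth probability density $\omega$ supported in $[1,2]$, and write $\omega(x)=\int e^{iux}\widehat\omega(u)\,du$. The function $F(x)=\int(x-v)_+\omega(v)\,dv$ lies between $(x-2)_+$ and $(x-1)_+$. Since $F''=\omega$ and $F(0)=F'(0)=0$,

$$F(x)=\int(1+iux-e^{iux})u^{-2}\widehat\omega(u)\,du .$$

The variables $\sum Z_i/y$ and $\sum Z_i^*/y$ have the same mean. By (b), their characteristic functions differ by at most $4u^2\lambda^2\Gamma_I/y^2$. Integrate this bound and multiply by $y$. □

## 3. Some preliminary results

Write $\{z\}_y=z1_{z>y}$. This function of $z\ge0$ is superadditive, and $\{z\}_y\le2(z-y/2)_+$. Let $N_J(I)$ be the number of $t\in J$ with $X_t\in I$. For $w\in2^{\mathbb Z}$, let $\mathcal D_w$ be the partition of the line into the cells $[jw,(j+1)w)$. The expected proportion of observations lying in crowded cells is

$$H(\ell,y,w)=\frac1\ell\sum_{I\in\mathcal D_w}E\{N_{[1,\ell]}(I)\}_y .$$

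It is nondecreasing in $w$ and at most $1_{y<\ell}$.

For $I\in\mathcal D_w$, let $2I$ and $3I$ be the concentric intervals of lengths $2w$ and $3w$. Let $\varphi_I$ be the $(2/w)$-Lipschitz trapezoidal function equal to 1 on $2I$ and to 0 outside $3I$. Put $S_J(I)=\sum_{t\in J}\varphi_I(X_t)$. As $3I$ consists of three cells, every interval $J$ of integers satisfies

$$\sum_{I\in\mathcal D_w}E\{S_J(I)\}_y\le9|J|\,H(|J|,y/3,w). \tag{3.1}$$

**Lemma 3.1.** *Assume (P), and let $\theta=1/(192L)$ and $0<\eta<1$. If $\ell\ge1$ and $w$ are powers of two and $\ell w\le\theta y$, then $H(\ell,y,w)\le C\ell^\eta y^{-a}$.*

*Proof.* Let $H^*(\ell,y)$ be the value of $H$ at the largest admissible $w$, which exceeds $\theta y/(2\ell)$. We first show that, if $r\ge1$ and $D$ is a power of two with $48r\le D\le\ell$, then

$$H^*(\ell,y)\le C\Big[H^*\Big(\frac\ell D,\frac y{48r}\Big)+e^{-r/2}+D^{a}y^{-a}\Big]. \tag{3.2}$$

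We may suppose $y<\ell$. Divide $[1,\ell]$ into $D$ equal blocks $J_i$. Fix $I\in\mathcal D_w$ and put $Z_i=S_{J_i}(I)$. Then

$$\{N_{[1,\ell]}(I)\}_y\le2\Big(\sum_{i\text{ odd}}Z_i-\frac y4\Big)_++2\Big(\sum_{i\text{ even}}Z_i-\frac y4\Big)_+ .$$

Apply Lemma 2.1(c), with the interval $3I$, to each sum. By (2.1), the error terms summed over $I$ are at most

$$Cw^{-2}y^{-1}\ell(\ell/D)^{1-a}\le C\ell D^a\ell^{3-a}y^{-3}\le C\ell D^ay^{-a}.$$

It remains to bound $E(\sum Z_i^*-y/8)_+$ for each parity. Let $z=y/(16r)$, $U_i=Z_i^*1_{Z_i^*\le z}$ and $U=\sum U_i$. We have

$$\Big(\sum Z_i^*-\frac y8\Big)_+\le\sum\{Z_i^*\}_z+U1_{U>y/8}.$$

By (3.1), the expectations of the first term on the right sum over $I$ to at most $9\ell H(\ell/D,y/(48r),w)$. The width $w$ is admissible for these arguments because $D\ge48r$.

For the second term, $U>y/8$ implies $U-U_i>y/16$ for every $i$. Independence therefore gives $E[U1_{U>y/8}]\le EU\cdot P(U>y/16)$. Since $EU\le3L\ell w\le y/64$,

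$$P(U>y/16)\le e^{-r}Ee^{U/z}\le\exp(-r+2EU/z)\le e^{-r/2}.$$

The sum of $EU$ over $I$ is at most $3\ell$. This proves (3.2).

The lemma is immediate for bounded $\ell$ and for $y\ge\ell$. Otherwise take $r=2a\log\ell$ and a power of two $D\in[\ell^{\eta/(2a)},2\ell^{\eta/(2a)})$. Keeping $r$ and $D$ fixed, iterate (3.2) until the first argument is smaller than $D$. This takes at most $2a/\eta$ steps. At the final pair $(\ell',y')$ we have $H^*(\ell',y')\le1_{y'<D}\le(D/y')^a$. Since $e^{-r/2}\le y^{-a}$, we obtain

$$H^*(\ell,y)\le CD^a(48r)^{2a^2/\eta}y^{-a}\le C\ell^\eta y^{-a}. \qquad\square$$

The next lemma bounds the variances. In case (P) it also says that only a few locations can have a variance near the largest possible one.

**Lemma 3.2.** *In both cases, $v_x\le ChQ(h)$ for all $x\in h\mathbb Z$. In case (P) there is an integer $d=d(a)$ such that*

$$\Big(\sum_{x\in h\mathbb Z\cap[0,2]}v_x^d\Big)^{1/d}\le ChQ(h).$$

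*Proof.* Put $p_x(j)=P(X_1\in I_x,X_{1+j}\in I_x)\le2Lh$. Expand the variance and use Lemma 2.1(a) for the long lags. For any $p\ge1$ this gives

$$v_x\le C\sum_{0\le j\le p}p_x(j)+Ch^{-2}\sum_{j>p}c_{I_x}(j). \tag{3.3}$$

In case (E), take $p=Q(h^4)=4^{1/\gamma}Q(h)$. Then $\sum_{j>p}\rho(j)\le h^3\sum_j\rho(j)^{1/4}\le Ch^3$, and the claim follows.

In case (P), take $p=h^{-(3a-1)/(a(a-1))}$. By (2.1), the last term of (3.3), summed over $x\in h\mathbb Z$, is at most $Ch^{-2}p^{1-a}=Ch^{1-1/a}$. Since $a>3$, we have $(3a-1)/(a-1)<a+1$. We can thus fix $\sigma>0$ so small that $2\sigma<a-3$ and

$$p^{1+(2a+2)\sigma}\le\kappa^{a+1}\qquad\text{whenever }\kappa=sh^{-1/a},\quad h^\sigma\le s\le1. \tag{3.4}$$

Fix such a $\kappa$, and note that $\kappa\ge1$. The lags $j<4\kappa$ contribute at most $Ch\kappa$ to (3.3).

Every other lag $j\le p$ lies in $[2\ell,4\ell)$ for a power of two $\ell\in[\kappa,p]$. Let $J=[1,\ell]$, and let $J'$ run over $J+2\ell$, $J+3\ell$ and $J+4\ell$. Put $k=\kappa(\kappa/\ell)^\sigma$. Stationarity and the inequality $zz'\le k(z+z')+\{z\}_k\{z'\}_k$ give

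$$\sum_{2\ell\le j<4\ell}p_x(j)\le\frac1\ell\sum_{J'}E\big[N_J(I_x)N_{J'}(I_x)\big]\le Chk+\frac1\ell\sum_{J'}E\big[\{N_J(I_x)\}_k\{N_{J'}(I_x)\}_k\big]. \tag{3.5}$$

The terms $Chk$ sum over $\ell$ to at most $Ch\kappa$.

Let $w$ be the largest power of two with $\ell w\le\theta k/6$. By (3.4),

$$w\ge c\kappa p^{-1-\sigma}\ge c\kappa^{-a}p^\sigma\ge chp^\sigma\ge2h.$$

Hence $I_x\subset2I$ whenever $x\in I\in\mathcal D_w$. With $G_J(I)=(S_J(I)-k/2)_+$, it follows that

$$\sum_{x\in I\cap h\mathbb Z}\{N_J(I_x)\}_k\le2\{S_J(I)\}_k\le4G_J(I).$$

By Lemma 2.1(a), (2.1), (3.1) and Lemma 3.1 with $\eta=\sigma$,

$$\sum_IE\big[G_J(I)G_{J'}(I)\big]\le\Big(\sum_IEG_J(I)\Big)^2+Cw^{-2}\ell^{2-a}\le C\ell^{2+2\sigma}k^{-2a}+C\ell^{4-a}k^{-2}.$$

The last term of (3.5), summed over $x$, is therefore at most

$$C\kappa^{1-a}\Big[\frac{\ell^{1+(2a+2)\sigma}}{\kappa^{a+1}}+\Big(\frac\kappa\ell\Big)^{a-3-2\sigma}\Big].$$

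By the choice of $\sigma$, the bracket has a bounded sum over the powers of two in $[\kappa,p]$. As $h^{1-1/a}\le\kappa^{1-a}$, we have found a constant $C_1$, independent of $s$, such that

$$\sum_{x\in h\mathbb Z}(v_x-C_1h\kappa)_+\le C_1\kappa^{1-a}.$$

Put $\bar v_x=v_x/(2C_1h^{1-1/a})$. The case $s=1$ shows that $\bar v_x\le1$. For $h^\sigma\le s\le1$, at most $\kappa^{-a}/h=s^{-a}$ points satisfy $\bar v_x>s$. For an integer $d\ge\max(a+1,1/\sigma)$, we conclude that

$$\sum_{x\in h\mathbb Z\cap[0,2]}\bar v_x^{\,d}\le3h^{\sigma d-1}+d\int_0^1s^{d-1-a}\,\mathrm ds\le C .$$

Since $hQ(h)\asymp h^{1-1/a}$, both assertions follow. □

All our lower bounds use the following construction.

**Lemma 3.3.** *Let $g_0,\dots,g_M$ be compactly supported densities, increasing in the stochastic order, with means $\mu_i$ and quantile functions $G_i^{-1}$. Let $(\pi_0,\dots,\pi_M)$ be a probability vector and $k\ge1$ an integer. Take mutually independent variables $U_t$, uniform on $(0,1)$, and $\zeta_t\in\{0,\dots,M\}$, with $P(\zeta_t\le i)=(\pi_0+\dots+\pi_i)^{1/k}$. Define*

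$$\xi_t=\max(\zeta_t,\dots,\zeta_{t+k-1}),\qquad X_t=G_{\xi_t}^{-1}(U_t).$$

*Then $X_t$ has density $\sum\pi_ig_i$. The sequence satisfies (A1) provided that*

$$(1-\pi_0)(\mu_M-\mu_0)^2\le L\rho(k-1). \tag{3.6}$$

*Proof.* The sequence is stationary and consists of nondecreasing functions of independent variables. Also $P(\xi_t=i)=\pi_i$. The covariance vanishes at lags $j\ge k$. For $1\le j<k$ it equals $\operatorname{Cov}(\mu_{\xi_1},\mu_{\xi_{1+j}})$, which is at most $E(\mu_{\xi_1}-\mu_0)^2\le(1-\pi_0)(\mu_M-\mu_0)^2$. □

## 4. Main results

We begin with the deviations of the median. Let $R$ be the least power of two with $R\ge\max(1,\Delta/4)$, so that $R\le\Delta$. Sums over $\ell$ now run over the powers of two with $1\le\ell<R$. All of these are smaller than $\Delta/4$.

**Lemma 4.1.** *Let $d\ge1$ be an integer and $q=6(d+64)$. There are $c_0\in(0,1)$ and $C_0$, depending only on $K,L,d$, with the following property. Let $\mathcal G\subset h\mathbb Z$ be finite, $V=(\sum_{x\in\mathcal G}v_x^d)^{1/d}$ and $t_\ell=Q(c_0\varepsilon^2h^4e^{-4\ell})$. If*

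$$m\ge\max\Big\{\frac{C_0V}{h^2\varepsilon^2},\ 100\sum_\ell\frac{t_\ell}\ell,\ \frac{Q(c_0\delta\varepsilon^2h^4)}R\Big\}, \tag{4.1}$$

*then the lower median $T(x)$ of $Y_1(x),\dots,Y_{qR}(x)$ satisfies*

$$P\Big(\max_{x\in\mathcal G}|T(x)-EY_1(x)|>2\varepsilon\Big)\le\delta .$$

*Proof.* Let $\chi(u)=\min\{1,(u-1)_+\}$. For fixed $x\in\mathcal G$, put $W_l=\chi(|Y_l(x)-EY_l(x)|/\varepsilon)$. This is a function of $(\operatorname{pr}_{I_x}X_t)_{t\in B_l}$ with Lipschitz constant $\lambda=\operatorname{Lip}(K)/(\varepsilon mh^2)$ in each argument. By Chebyshev's inequality, $EW_l\le e_x:=v_x/(mh^2\varepsilon^2)$. Choose $C_0$ so large that

$$\max_{x\in\mathcal G} e_x\le\frac1{100},\qquad 2^q\sum_{x\in\mathcal G}(8e_x)^d\le\frac12. \tag{4.2}$$

*One group of $R$ blocks.* Let $\psi(j)=\log E\exp(W_1+\dots+W_j)\ge0$, so that $\psi(1)\le2e_x\le1/50$. For a power of two $\ell<R$, put $g=\lfloor t_\ell/m\rfloor$, which is less than $\ell$ by (4.1). In the sum of $2\ell$ terms, bound $W_{\ell+1},\dots,W_{\ell+g}$ by 1.

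The two remaining sums each involve at most $\ell m$ observations, and they are separated by at least $(2g+1)m\ge t_\ell$ indices. By Lemma 2.1(a), the covariance of their exponentials is at most

$$e^{2\ell}\lambda^2(\ell m)^2L\rho(t_\ell)=c_0L\operatorname{Lip}(K)^2\ell^2e^{-2\ell}\le1/100,$$

if $c_0$ is small. Thus $e^{\psi(2\ell)}\le e^g(e^{2\psi(\ell)}+1/100)$, and so $\psi(2\ell)\le2\psi(\ell)+t_\ell/m+1/100$. Dividing by $2\ell$ and summing yields

$$\frac{\psi(R)}R\le\frac1{50}+\frac1{200}+\frac1{100}<\frac1{16}.$$

Let $\overline W_i$ be the mean of $W_{(i-1)R+1},\dots,W_{iR}$, and put $Z_i=\chi(8\overline W_i)$. Markov's inequality, in its ordinary and exponential forms, gives

$$EZ_i\le P(\overline W_i>1/8)\le\min\{8e_x,e^{-R/16}\}\le\min\{8e_x,\delta^{1/64}\}. \tag{4.3}$$

*The $q$ groups together.* If $|T(x)-EY_1(x)|>2\varepsilon$, at least half of the $W_l$ equal 1. Then at least $q/3$ of the $\overline W_i$ are at least $1/4$. Hence there is a set $A\subset\{1,\dots,q\}$ of $d+64$ indices of the same parity with $\prod_{i\in A}Z_i=1$.

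Fix such a set $A$. Each $Z_i$ depends on $Rm$ observations, with Lipschitz constant $8\lambda/R$. Groups of the same parity are at distance at least $Rm$. Apply Lemma 2.1(b) and (4.3) for each $x$, and sum the error terms over $x$ by means of (2.1). This gives

$$\sum_{x\in\mathcal G}E\prod_{i\in A}Z_i\le\delta\sum_{x\in\mathcal G}(8e_x)^d+C\frac{\rho(Rm)}{\varepsilon^2h^4},$$

where $C$ depends only on $K,L,d$. There are at most $2^q$ sets $A$. By (4.1) and (4.2), the total is at most $\delta/2+2^qCc_0\delta$, which is at most $\delta$ for small $c_0$. □

For the lower bounds, fix a smooth, compactly supported density $f_0\in\Sigma(\beta,L/2)$ equal to a constant $f_*\in(0,1/8]$ on $[-4,4]$. One is obtained by dilating any smooth compactly supported density that is a positive constant near 0. Put $\alpha=f_*/2$.

Let $\phi$ be a smooth density supported in $[-1,1]$ with $\phi\le\phi(0)=1$, and write $\phi_{z,b}(x)=b^{-1}\phi((x-z)/b)$. From now on $w=A_0h$, where the constant $A_0$ is so large that $4\varepsilon w\phi_{0,w}\in\Sigma(\beta,L/4)$.

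**Lemma 4.2.** *In both cases, $n^{\rm pt}(\varepsilon,\delta)\ge cQ(\delta\varepsilon^2h^4)$ and $n^{\rm pt}(\varepsilon,\delta)\ge cm_\varepsilon\Delta$. In case (E), we also have $n^{\rm un}(\varepsilon,\delta)\ge cm_\varepsilon\log(1/\varepsilon)$.*

*Proof.* Suppose that an estimator $T$ based on $n$ observations fails with probability at most $\delta$ under every law in $\mathcal P$.

*First bound.* Let $u=w(\phi_{0,w}-\phi_{-2w,w})$. In Lemma 3.3 take

$$M=1,\qquad g_0=f_0,\qquad g_1=f_0+4\varepsilon u,\qquad \pi_1=3\delta,\qquad k=2n.$$

The density $g_1$ arises from $g_0$ by moving mass to the right, and $\mu_1-\mu_0=8\varepsilon w^2$. Both $g_1$ and the marginal density $f=f_0+4\pi_1\varepsilon u$ belong to $\Sigma(\beta,L)$, and $g_1(0)-f(0)>2\varepsilon$.

With probability at least $1-(1-\pi_1)^{1/2}\ge3\delta/2$, one of $\zeta_n,\dots,\zeta_{2n}$ equals 1. Conditionally on this event, $X_1,\dots,X_n$ are independent with density $g_1$. The independent sequence with density $g_1$ belongs to $\mathcal P$, so $|T-g_1(0)|\le\varepsilon$ with conditional probability at least $7/8$. Hence $P(|T-f(0)|>\varepsilon)\ge21\delta/16>\delta$.

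Condition (3.6) must therefore fail. This implies $\rho(2n)\le C\delta\varepsilon^2h^4$, which is the first bound.

*The other bounds.* Take $M=1$ for the pointwise problem, and $M=\lfloor h^{-1/2}\rfloor$ for the uniform problem in case (E). For $1\le i\le M$, put $x_i=2(i-1)w\in[0,1]$ and

$$u_i=\phi_{x_i,w}-\phi_{-3,1},\qquad g_0=f_0-\alpha w\sum_{i=1}^Mu_i,\qquad g_i=g_0+\alpha u_i.$$

These functions $g_0,\dots,g_M$ are densities, each obtained from the preceding one by moving mass to the right, and $\mu_M-\mu_0\le1$. Let $k=\lceil Q(2Mw/L)\rceil$. In both situations, $k\asymp Q(h)$.

Let $P_0$ be the law given by Lemma 3.3 with $\pi_1=\dots=\pi_M=w$. For $1\le j\le M$, obtain $P_j$ by transferring the mass $\tau=3\varepsilon w/\alpha$ from $\pi_0$ to $\pi_j$. We always have $1-\pi_0\le2Mw\le1/2$, so (3.6) holds. The marginal densities are $f_0$ and $f_0+3\varepsilon wu_j$, so all these laws belong to $\mathcal P$.

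Any two of these densities differ by $3\varepsilon$ at some $x_i$. The events $\Omega_j$ that $T$ succeeds for the $j$th density are therefore disjoint. Thus some $j\ge1$ has $P_0(\Omega_j)\le\delta/M$, while $P_j(\Omega_j)\ge1-\delta$. The data processing inequality for the Kullback–Leibler divergence of the sample laws gives

$$\operatorname{KL}(P_j,P_0)\ge(1-\delta)\log\frac M\delta-\log2\ge\frac12\log\frac M\delta. \tag{4.4}$$

To bound this divergence from above, put $F_i=\pi_0+\dots+\pi_i\in[1/2,1]$. For $i\ge1$,

$$P(\zeta_1=i)=\int_{F_{i-1}}^{F_i}k^{-1}v^{1/k-1}\,dv.$$

The integrand lies in $[1/k,2/k]$ and is $(4/k)$-Lipschitz on $[1/2,1]$. Passing from $P_0$ to $P_j$ lowers $F_0,\dots,F_{j-1}$ by $\tau$. So the probabilities of the values 0 and $j$ change by at most $2\tau/k$, and the others by at most $4w\tau/k$. Under $P_0$, all these probabilities are at least $w/k$.

The $\chi^2$ divergence between the two laws of $\zeta_1$, and hence their Kullback–Leibler divergence, is therefore at most $C\tau^2/(kw)\le C\varepsilon^2h/k$. Under both laws the sample is the same function of $\zeta_1,\dots,\zeta_{n+k-1}$ and the $U_t$. Consequently,

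$$\operatorname{KL}(P_j,P_0)\le C(n+k)\varepsilon^2h/k\le Cn/m_\varepsilon+C\varepsilon^2h.$$

Comparison with (4.4) gives $n\ge cm_\varepsilon\log(M/\delta)$. □

**Theorem 4.3.** *Assume (P) or (E), and let $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$. If $\gamma=1$ in (E), assume also that $\log\log(1/\delta)\le1/\varepsilon$. Then*

$$n^{\rm pt}(\varepsilon,\delta)\asymp m_\varepsilon\log\frac1\delta+Q\big(\delta\varepsilon^{2+4/\beta}\big). \tag{4.5}$$

*Proof.* The lower bound is Lemma 4.2. For the upper bound, apply Lemma 4.1 with $\mathcal G=\{0\}$, $d=1$ and the least admissible $m$. By Lemma 3.2, the sample size $2qRm$ is at most

$$C\Big[m_\varepsilon\Delta+\Delta\sum_\ell\frac{t_\ell}\ell+Q(\delta\varepsilon^2h^4)\Big].$$

In case (P), the middle term is at most

$$C(\varepsilon^2h^4)^{-1/a}\,\Delta\sum_{\ell<\Delta/4}\frac{e^{4\ell/a}}\ell\le C(\varepsilon^2h^4)^{-1/a}e^{\Delta/a}\le CQ(\delta\varepsilon^2h^4).$$

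In case (E), we have $t_\ell\le CQ(h)+C\ell^{1/\gamma}$. For $\gamma<1$, the middle term is thus at most $C\Delta Q(h)+C\Delta^{1/\gamma}$. For $\gamma=1$, it is at most $C\Delta(Q(h)+\log\Delta)\le Cm_\varepsilon\Delta$. In every case it is bounded by a multiple of the right side of (4.5).

By (A2), (A3) and Taylor's formula, $|EY_1(x)-f(x)|\le Ch^\beta=C\varepsilon$ for all $x$ (see [20]). Hence $|T(0)-f(0)|\le C\varepsilon$ with probability at least $1-\delta$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □

**Theorem 4.4.** *Under the assumptions of Theorem 4.3,*

$$n^{\rm un}(\varepsilon,\delta)\asymp\begin{cases}n^{\rm pt}(\varepsilon,\delta)&\text{in case (P)},\\ n^{\rm pt}(\varepsilon,\delta)+m_\varepsilon\log(1/\varepsilon)&\text{in case (E)}.\end{cases}$$

*Proof.* The lower bounds follow from $n^{\rm un}\ge n^{\rm pt}$ and Lemma 4.2. For the upper bounds, let $\mathcal G=h\mathbb Z\cap[0,2]$.

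In case (P), repeat the preceding proof with this set and the integer $d$ of Lemma 3.2.

In case (E), apply that proof at each point of $\mathcal G$, with $\delta'=\delta h/3$ in place of $\delta$, and add the failure probabilities. We have $Q(\delta'\varepsilon^2h^4)\asymp Q(\delta\varepsilon^2h^4)$. When $\gamma=1$ we still have $\log\log(1/\delta')\le C/\varepsilon$, which is all that was used.

In either case, a sample of the announced size gives $\max_{\mathcal G}|T-f|\le C\varepsilon$ with probability at least $1-\delta$. On each interval $[jh,(j+1)h]$, $0\le j\le1/h$, use the polynomial that interpolates $T$ at $jh,\dots,(j+\beta_0+1)h$. This interpolation has norm bounded independently of $h$ and reproduces the Taylor polynomial of $f$ of degree $\beta_0$. Its error on $[0,1]$ is therefore at most $C\varepsilon+Ch^\beta$. Rescale $\varepsilon$ as before. □

We now turn to the ordinary kernel estimator with bandwidth $b$,

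$$\widehat f_{n,b}(0)=\frac1{nb}\sum_{t=1}^nK(-X_t/b).$$

A single run of about $n\varepsilon b$ atypical observations is enough to mislead it. The moment conditions in (A3) are not needed here.

**Theorem 4.5.** *Assume (P) or (E), and suppose that $K(0)>0$. If $\varepsilon\le\varepsilon_0$ and $n\ge m_\varepsilon$, then for every nonrandom $b>0$,*

$$\sup_{P\in\mathcal P}P\big(|\widehat f_{n,b}(0)-f(0)|>\varepsilon\big)\ge c\min\Big\{1,\frac{\rho(Cn\varepsilon h)}{\varepsilon h}\Big\}.$$

*Proof.* Let $A_1$ be a large constant. Suppose first that $b\ge A_1h$. Consider independent samples from $f_0$ and from $f_0+4\varepsilon u$, with $u$ as in Lemma 4.2. The targets differ by $4\varepsilon$, while the means of the estimator differ by at most $8\|K\|_\infty\varepsilon w/b\le\varepsilon$. So one of the biases is at least $3\varepsilon/2$ in absolute value. The variance is at most $C/(nb)\le\varepsilon^2/8$, and the failure probability is at least $1/2$.

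Suppose next that $b\le1/n$. For an independent sample from $f_0$, the estimator vanishes with probability at least $1-2nbf_*\ge3/4$. Its error is then $f_*>\varepsilon$.

Finally, let $1/n<b<A_1h$. Choose $z_0\in(0,1]$ with $K\ge K(0)/2$ on $[-z_0,z_0]$. For a large constant $A_2$, put $k=\lceil A_2(1+n\varepsilon b)\rceil$, so that $k\le4A_2nb\le n/2$. Let $\pi_1=c_1\min\{\rho(k),k/n\}$, where the constant $c_1\le\min(L,1/8)$ is so small that $\pi_1\le z_0b$. Use Lemma 3.3 with $M=1$ and

$$\tilde u=\phi_{0,z_0b}-\phi_{-3,1},\qquad g_0=f_0-\pi_1\alpha\tilde u,\qquad g_1=g_0+\alpha\tilde u.$$

The resulting law belongs to $\mathcal P$ and has marginal density $f_0$.

Let $E_0$ be the event that $\zeta_1,\dots,\zeta_{n+k-1}$ all vanish. For $k\le s\le n$, let $E_s$ be the event that only $\zeta_s$ is nonzero among them. Since $\pi_1/k\le P(\zeta_1=1)\le2\pi_1/k$, we have $P(E_0)\ge1/2$ and $P(E_s)\ge\pi_1/(2k)$. Given $E_0$, the observations are independent with density $g_0$. Given $E_s$, exactly $k$ of them have density $g_1$ instead.

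For a common density $g$, we can write $g_0=\alpha\phi_{-3,1}+(1-\alpha)g$ and $g_1=\alpha\phi_{0,z_0b}+(1-\alpha)g$. The two conditional samples can therefore be coupled so that a binomial $(k,\alpha)$ number of observations move from $[-4,-2]$ to $[-z_0b,z_0b]$, and the others stay fixed. Each move raises the estimator by at least $K(0)/(2nb)$. If $A_2$ is large, the total increase exceeds $2\varepsilon$ with probability at least $1/2$.

The failure event $F$ thus satisfies $P(F\mid E_0)+P(F\mid E_s)\ge1/2$ for every $s$. Either the first term is at least $1/4$, or the second is for all $s$. Hence

$$P(F)\ge\min\Big\{\frac18,\frac{n\pi_1}{16k}\Big\}\ge c\min\Big\{1,\frac{n\rho(k)}k\Big\}. \tag{4.6}$$

As $n\varepsilon h\ge1$, we have $k\le Cn\varepsilon h$, and the theorem follows. □

## 5. Some examples

We finish by expressing the results as deviation probabilities. If $n\ge n^{\rm pt}(\varepsilon,\delta)$, then $\Pi_n^{\rm pt}(\varepsilon)\le\delta$, and otherwise $\Pi_n^{\rm pt}(\varepsilon)\ge\delta$. The same holds for the uniform error. Statements about $\widehat f_{n,b}$ assume $K(0)>0$ and hold for every nonrandom bandwidth.

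**Corollary 5.1.** *Assume (E), and let $\varepsilon=n^{-r}$ with $0<r<\beta/(2\beta+1)$. For large $n$,*

$$-\log\Pi_n^{\rm pt}(\varepsilon)\asymp-\log\Pi_n^{\rm un}(\varepsilon)\asymp\min\Big\{n^\gamma,\ \frac{n^{1-r(2+1/\beta)}}{(\log n)^{1/\gamma}}\Big\}.$$

*The worst-case failure probability of $\widehat f_{n,b}(0)$ is at least $\exp(-Cn^{\gamma(1-r-r/\beta)})$.*

*Proof.* Denote the minimum by $\Lambda$, and take $\delta=e^{-t\Lambda}$ with $t>0$ fixed. For large $n$, Theorems 4.3 and 4.4 apply. Both sample sizes have order $t\Lambda m_\varepsilon+(t\Lambda)^{1/\gamma}$, with constants independent of $t$. Since $\max(\Lambda m_\varepsilon,\Lambda^{1/\gamma})\asymp n$, they are smaller than $n$ for small $t$ and larger than $n$ for large $t$. The last assertion follows from Theorem 4.5. □

In particular, when $\gamma<1$ and $r<(1-\gamma)\beta/(2\beta+1)$, the optimal exponent has order $n^\gamma$ whatever the value of $r$. The exponent of the kernel estimator is smaller by a power of $n$.

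**Corollary 5.2.** *Assume (P), and let $0<r<\beta/(2\beta+1+1/a)$. For large $n$, uniformly in $n^{-r}\le\varepsilon\le\varepsilon_0$,*

$$\Pi_n^{\rm pt}(\varepsilon)\asymp\Pi_n^{\rm un}(\varepsilon)\asymp n^{-a}\varepsilon^{-2-4/\beta}.$$

*The worst-case failure probability of $\widehat f_{n,b}(0)$ is at least $cn^{-a}\varepsilon^{-(a+1)(1+1/\beta)}$.*

*Proof.* Take $\delta=tn^{-a}\varepsilon^{-2}h^{-4}$ with $t>0$ fixed. In the stated range, $\delta\to0$ and $m_\varepsilon\log(1/\delta)=o(n)$ uniformly, while $Q(\delta\varepsilon^2h^4)\sim t^{-1/a}n$. Apply Theorems 4.3 and 4.4, first with large $t$ and then with small $t$. The last assertion follows from Theorem 4.5. □

Thus the kernel estimator loses a factor of order at least $\varepsilon^{-(a-1)-(a-3)/\beta}$.

Two features of the examples bear on possible extensions of [11]. First, the argument for (4.6) works with any nonrandom centering in place of $f(0)$, and for every $b$ with $1/n<b\le1/(8A_2)$. In case (P), if also $n\varepsilon b\ge1$, it gives

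$$\sup_{P\in\mathcal P}P\big(|\widehat f_{n,b}(0)-E\widehat f_{n,b}(0)|>\varepsilon\big)\ge c\min\{1,n^{-a}(\varepsilon b)^{-a-1}\}.$$

This limits any sharpening, uniform over $\mathcal P$, of the inequality in [11] for the centered estimator.

Second, in the first example of Lemma 4.2 the observations are conditionally independent with densities bounded by $L$. The lower bound on $\Pi_n^{\rm pt}$ in Corollary 5.2 therefore remains true if every pair of distinct observations is required to have a joint density bounded by $L^2$. That customary assumption does not restore an exponential rate.
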